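\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\textsf{pr}}
\newcommand{\E}{\textsf{E}}
\newcommand{\df}{\mathrm{diff}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}
\title{Gaussian Approximation of Graph-based Change-point Scans without Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based change-point tests are calibrated through a distribution-free Gaussian limit. Existing limit theorems remove a fixed fraction of the candidate change-points from each end of the sequence. We find the null distribution of the max-type scan under arbitrary trimming, including none. The approximating processes are still Gaussian and independent, but their variances decay toward the ends along explicit profiles determined by the graph. We derive an analytic $p$-value with an error bound valid for every graph and every scan range. For a directed approximate $k$-nearest neighbor graph on $n$ observations and trimming $o(n)$, the approximation only requires the largest in-degree to be $O(n/(\log\log n)^4)$. In this setting, we also give a necessary and sufficient condition for the distribution-free law to remain correct. With moderate in-degrees, the transition occurs when about $\sqrt{n/k}$ candidates are trimmed, and the untrimmed scan obeys a Darling--Erd\H{o}s law with $\log(kn^3)$ in place of the predicted $\log(n^4)$.
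\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ong} sequences of high-dimensional measurements are now routine in neuroscience, genomics and other fields. Their analysis often starts by asking whether the distribution stayed the same throughout. A change can occur anywhere, including just after a recording starts or just before it ends.

For independent observations $\mathbf y_1,\ldots,\mathbf y_n$, the task is to test
\[
H_0:\ \mathbf y_t\sim F_0\ \text{for all }t
\qquad\text{against}\qquad
H_1:\ \mathbf y_t\sim F_0\ (t\le\tau),\quad \mathbf y_t\sim F_1\ne F_0\ (t>\tau),
\]
where $\tau$ is unknown. Graph-based methods \cite{CZ,CC} build a similarity graph on the observations and maximize standardized edge counts over a range $n_0\le t\le n_1$.

Liu and Chen \cite{LC} made this approach fast by using a directed approximate $k$-nearest neighbor ($k$-NN) graph $G$. Their main result \cite[Theorem 3]{LC} is that the two underlying processes, $Z_w([nu])$ and $Z_\df([nu])$, $0<u<1$, have independent Gaussian limits in finite-dimensional distributions. It assumes $k\asymp n^\gamma$ with $\gamma<1/4$, and
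\begin{equation}\label{eq:old}
\sum_{e\in G}|\mathcal A_e||\mathcal B_e|=o((nk)^{3/2}),\quad
\sum_{e\in G}|\mathcal A_e|^2=o(kn^{3/2}),\quad
\sum_i(|D_i|-k)^2\asymp\sum_i|D_i|^2 .
\end{equation}
Here, $|D_i|$ is the in-degree of node $i$, $\mathcal A_e$ is the set of edges meeting $e$, and $\mathcal B_e$ is the set of edges meeting an edge of $\mathcal A_e$.

Conditions of this kind have since been relaxed. Reference \cite{ZC} treated dense graphs for two-sample tests, \cite{RING} treated rank-weighted graphs, and \cite{tight} proved tightness. The closest work is by Wu, Cai, Chen and Zhou \cite{Wu}. Using martingales, they proved weak convergence whenever no eigenvalue of the centered adjacency matrix and no centered degree dominates. They also gave a spectral approximation when a few eigenvalues dominate. The process limits in these works keep $t/n$ away from $0$ and $1$, so they do not cover $n_0=o(n)$.

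For sums, untrimmed maxima were studied by Darling and Erd\H{o}s \cite{DE}. Einmahl \cite{Ein} found the exact moment condition for their theorem and the role of truncated variances. There are versions for linear permutation statistics \cite{AH} and for $U$-statistics with a fixed kernel \cite{HS}. They do not apply to $Z_w$, which is a degenerate quadratic form whose sparse coefficients change with $n$.

In this paper, we extend the Gaussian approximation of \cite{LC,Wu} to the whole sequence. The known limit is in general incorrect near the ends, and we correct it by two variance profiles (Section~\ref{sec:stat}). Section~\ref{sec:main} gives the approximation, an analytic formula, and a criterion for the test to stay distribution free. When $n_0=o(n)$, no Lindeberg-type condition on the degrees is needed. Section~\ref{sec:knn} applies the results to $k$-NN graphs. The proofs are in Supplement A.

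\section{The Statistic and its Variance Profiles}\label{sec:stat}

Let $G$ be a directed graph without loops on $n\ge6$ nodes. We hold $G$ fixed and place its nodes in a uniformly random order; $\pr$ and $\E$ refer to this permutation null distribution. Let $R_1(t)$ and $R_2(t)$ count the edges within the first $t$ nodes and within the last $n-t$ nodes. As in \cite{CC,LC}, $Z_w(t)$ and $Z_\df(t)$ are obtained from
\[
R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_\df(t)=R_1(t)-R_2(t)
\]
by standardizing to mean zero and variance one. For $2\le n_0\le n_1\le n-2$, the scan statistic is
\[
T_n=\max_{n_0\le t\le n_1}M(t),\qquad M(t)=\max(Z_w(t),|Z_\df(t)|).
\]

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbol $O(\cdot)$ denotes an upper bound. Put $W_{ij}=\one_{\{(i,j)\in G\}}+\one_{\{(j,i)\in G\}}$. Let $\bar d$ be the average row sum of $W$, and let $e_i=\sum_jW_{ij}-\bar d$. Define
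\[
\widetilde W_{ij}=W_{ij}-\frac{e_i+e_j}{n-2}-\frac{\bar d}{n-1}\quad(i\neq j),\qquad \widetilde W_{ii}=0,
\]
\[
A=\widetilde W/\|\widetilde W\|_F,\qquad a=e/|e|,\qquad \lambda=\|A\|.
\]
We assume $\widetilde W\ne0$ and $e\neq0$, so that $M(t)$ is well defined. The vector $a$ and each row of $A$ sum to zero. If $x(t)\in\{0,1\}^n$ indicates the first $t$ nodes and $(t)_r=t(t-1)\cdots(t-r+1)$, then, as in \cite{Wu},
\begin{equation}\label{eq:forms}
Z_w(t)=\frac{x(t)^TAx(t)}{\sqrt{2(t)_2(n-t)_2/(n)_4}},\qquad
Z_\df(t)=\frac{a^Tx(t)}{\sqrt{t(n-t)/(n)_2}} .
\end{equation}
Section~\ref{sec:main} uses the graph only through (\ref{eq:forms}), so it also covers undirected and weighted graphs.

We measure time by $s(t)=\log\{t/(n-t)\}$. The scan range becomes $\cI=[s(n_0),s(n_1)]$, with length $\ell\le2\log n$. Let $r_i=\sum_jA_{ij}^2$ and $\pi_{ij}=\max(|A_{ij}|,r_i,r_j)$. The \emph{variance profiles} are
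\begin{equation}\label{eq:prof}
\sigma_w^2(s)=\sum_{i,j}A_{ij}^2\,\one_{\{\pi_{ij}\le e^{-|s|}\}},\qquad
\sigma_\df^2(s)=\sum_ia_i^2\,\one_{\{a_i^2\le e^{-|s|}\}} .
\end{equation}
They take values in $[0,1]$ and are nonincreasing in $|s|$. Since $\pi_{ij}\le\lambda$, we have $\sigma_w(s)=1$ for $|s|\le\log(1/\lambda)$.

To interpret (\ref{eq:prof}), note that the shorter segment holds a fraction of order $e^{-|s|}$ of the nodes. It rarely contains a node with $a_i^2$ or $r_i$ much larger than this fraction. It also rarely contains both nodes of a pair with $|A_{ij}|$ much larger than this fraction. Such terms enter the permutation variance but are absent from a typical path.

\section{Analytic Type I Error Control}\label{sec:main}

Let $Z_w^*$ and $Z_\df^*$ be independent, continuous, centered Gaussian processes with covariances $e^{-|s-s'|}$ and $e^{-|s-s'|/2}$. These are the limits in \cite{LC,Wu}, written on the scale $s$. Define
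\[
T_n^*=\sup_{s\in\cI}\max\big(\sigma_w(s)Z_w^*(s),\ \sigma_\df(s)|Z_\df^*(s)|\big).
\]
With $\phi$ the standard normal density, let $h(y)=y\phi(y)$, $h(\infty)=0$, and
\begin{equation}\label{eq:Lambda}
\Lambda(b)=\int_{\cI}\left\{h\Big(\frac b{\sigma_w(s)}\Big)+h\Big(\frac b{\sigma_\df(s)}\Big)\right\}ds .
\end{equation}

\begin{theorem}\label{thm:gauss}
Consider any sequence of graphs and scan ranges with $n_0\le n/2\le n_1$. If
\begin{equation}\label{eq:new}
\lambda\to0,\qquad \lambda\log^2(1+\ell)=O(1),\qquad \min\big(\max_i|a_i|,\,1/\ell\big)\to0,
\end{equation}
then
\[
\sup_b\big|\pr(T_n\le b)-\pr(T_n^*\le b)\big|\to0 .
\]
If moreover $\ell\to\infty$, then $\sup_{b\ge1}|\pr(T_n\le b)-e^{-\Lambda(b)}|\to0$.
\end{theorem}

For bounded $\ell$, (\ref{eq:new}) reduces to the conditions of \cite{Wu}, both profiles eventually equal one on $\cI$, and we recover their result for a single graph. The new case is $\ell\to\infty$, where the last condition in (\ref{eq:new}) holds automatically. It rests on the following finite-sample bound.

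\begin{theorem}\label{thm:formula}
There is an absolute constant $C$ such that, for every graph, every scan range and every $b\ge2$,
\begin{equation}\label{eq:bound}
\big|\pr(T_n\le b)-e^{-\Lambda(b)}\big|\le C(1+\lambda L^4)\frac{\log^2b}{b},
\qquad L=\max\big(b,\,2\sqrt{\log(1+\ell)}\big).
\end{equation}
The same bound holds for $T_n^*$, with $\lambda$ replaced by $0$.
\end{theorem}

\begin{remark}
The resulting $p$-value $1-e^{-\Lambda(T_n)}$ is fast to approximate. By monotonicity, using the profiles only at integer $s$ changes $\Lambda(b)$ by $O(h(b))$. Off the edges of $G$, $A_{ij}$ is an affine function of $e_i+e_j$. After the degrees are sorted, running sums therefore give each profile value in $O(n+|G|)$ time. For a $k$-NN graph, the total cost is $O(nk\log n)$.
\end{remark}

The proof of Theorem~\ref{thm:formula} splits each statistic into a light part and a remainder. The light part behaves like an Ornstein--Uhlenbeck process, and a martingale gives its crossing rate. The remainder need not be small, and it is not independent of the light part. However, each coefficient contributes to it for only a limited time, and multiplication by the light part is a bounded operator on polynomials of low degree. Together, these facts make the remainder negligible at all times when the light part is large. Truncation by entries and by rows also appears in the law of the iterated logarithm for $U$-statistics \cite{GKLZ}.

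We next ask when the profiles can be ignored. Let $T_n^0$ be $T_n^*$ with both profiles replaced by one. Its law does not depend on the graph.

\begin{theorem}\label{thm:free}
Let $n_1=n-n_0$, $n_0=o(n)$ and $\lambda\log^2\ell=O(1)$. Then $\sup_b|\pr(T_n\le b)-\pr(T_n^0\le b)|\to0$ if and only if
\begin{equation}\label{eq:crit}
\{1-\sigma_\nu^2(y\ell/2)\}\log\ell\to0\qquad\text{for every }0<y<1\text{ and }\nu=w,\df .
\end{equation}
\end{theorem}

Condition (\ref{eq:crit}) is a graph analogue of the moment condition in \cite{Ein}. Since $T_n^*\le T_n^0$, Theorem~\ref{thm:gauss} shows that critical values from $T_n^0$ control the type I error asymptotically even when (\ref{eq:crit}) fails.

\section{Directed Approximate $k$-NN Graphs}\label{sec:knn}

Suppose that every node has out-degree $k$, and let $D=\max_i|D_i|$. Nothing is assumed about the accuracy of the neighbor search or the dimension of the data.

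\begin{theorem}\label{thm:knn}
(a) We have $\lambda\le5\sqrt{D/n}$. Hence (\ref{eq:new}) holds if $\ell\to\infty$ and $D=O(n/(\log\log n)^4)$.

(b) The assumptions of \cite[Theorem 3]{LC}, even without the first condition in (\ref{eq:old}), imply (\ref{eq:new}) for every scan range. They also imply $D=O(\sqrt{nk})$.

(c) Let $n_1=n-n_0$, $n_0=o(n)$, $D=O(\sqrt{nk})$ and $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then (\ref{eq:crit}) holds for $\nu=w$ if and only if $n_0\ge n^{-o(1)}\sqrt{n/k}$.

(d) In addition to the assumptions in (c), let $\sum_i|a_i|^3\le n^{-1/2+o(1)}$. Then (\ref{eq:crit}) holds for $\nu=\df$. With $\ell_*=\ell+\min\{\ell,\log(nk)\}$, for every real $x$,
\[
\pr\Big(\sqrt{2\log\ell_*}\;T_n\le 2\log\ell_*+\tfrac12\log\log\ell_*-\tfrac12\log\pi+x\Big)\to\exp(-e^{-x}).
\]
\end{theorem}

By (b) and (c), the distribution-free law is incorrect for the untrimmed scan on \emph{every} sequence of graphs covered by \cite[Theorem 3]{LC}, whereas Theorem~\ref{thm:gauss} applies to all of them.

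The extra condition in (d) says that the standardized third absolute moment of the in-degrees is $n^{o(1)}$. For $n_0=2$, it gives $\ell_*\sim\log(kn^3)$, while $T_n^0$ has the same limit with $2\ell\sim\log(n^4)$ in place of $\ell_*$. For fixed $k$, an untrimmed test calibrated by $T_n^0$ at level $\alpha$ thus has limiting size $1-(1-\alpha)^{3/4}$.

\section{Conclusion}

The Gaussian approximation of the max-type scan extends to the whole sequence once each component is multiplied by its profile $\sigma_\nu$. This gives an analytic $p$-value for vanishing trimming and determines when the test remains distribution free. Two limitations remain. We do not claim that the power of $\log(1+\ell)$ in (\ref{eq:new}) is optimal. Also, fixed-level critical values grow no faster than $\sqrt{\log\log n}$, so the bound (\ref{eq:bound}) decreases slowly and does not certify accuracy at moderate $n$.

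\section*{Supplement A: Proofs}

In A.1--A.4, $C$ and the constants in $O(\cdot)$ are absolute unless indicated. The index $\nu$ ranges over $\{w,\df\}$, with $\kappa_w=1$ and $\kappa_\df=1/2$. The $i$th row of a matrix $B$ is $B_i$.

\subsection*{A.1 Representation in continuous time}

We have $R_\df=e^Tx+\text{const}$ and $R_w=R_1-\frac{t-1}{n-2}R_\df=\frac12x^T\widetilde Wx+\text{const}$. Put $p_r=(t)_r/(n)_r$. Because of the zero sums, $a^Tx$ and $x^TAx$ have mean zero and variances $p_1-p_2$ and $2(p_2-2p_3+p_4)$. This gives (\ref{eq:forms}).

The next node is uniform among those remaining, so $a^Tx(t)/(n-t)$ and $x(t)^TAx(t)/(n-t)_2$ are martingales; this structure is also the basis of \cite{Wu}. Their standard deviations vary by a bounded factor while $s(t)$ stays in an interval $\Delta$ of length one. Kolmogorov's inequality yields
\begin{equation}\label{eq:kolm}
\pr\Big(\max_{2\le t\le n-2,\ s(t)\in\Delta}M(t)>b\Big)\le C/b^2 .
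\end{equation}

Generate the order by sorting independent uniform variables $U_1,\ldots,U_n$. For real $s$, put
\[
u=\frac{e^s}{1+e^s},\quad v=u(1-u),\quad N(s)=\sum_i\one_{\{U_i\le u\}},\quad \eta_i(s)=\frac{\one_{\{U_i\le u\}}-u}{\sqrt v}.
\]
Thus $\eta_i$ jumps once, from $-e^{s/2}$ to $e^{-s/2}$, and $v^{-1/2}=e^{s/2}+e^{-s/2}$. Also, $\eta_i^2=1+\chi\eta_i$ with $\chi=e^{-s/2}-e^{s/2}$. Since the jump rate is $u\one_{\{U_i>u\}}$,
\begin{equation}\label{eq:sde}
d\eta_i=-\tfrac12\eta_i\,ds+d\xi_i,\qquad d\langle\xi_i\rangle=\omega_i\,ds,\qquad \omega_i=1-e^{s/2}\eta_i\ge0,
\end{equation}
where the $\xi_i$ are independent martingales with jump size $v^{-1/2}$. Define $X_w=\eta^TA\eta/\sqrt2$ and $X_\df=a^T\eta$. By the zero sums,
\begin{equation}\label{eq:change}
X_w(s)=\frac{x^TAx}{\sqrt2\,v},\qquad X_\df(s)=\frac{a^Tx}{\sqrt v},\qquad\text{where }x=x(N(s)).
\end{equation}

\subsection*{A.2 Estimates for polynomials}

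For a multilinear polynomial $P=\sum_SP_S\prod_{i\in S}\eta_i$ with coefficients not depending on $s$, let
\[
\|P\|_T^2=\sum_{S\supset T}P_S^2,\qquad \|P\|=\|P\|_\emptyset,\qquad [P]_K=\max_TK^{|T|}\|P\|_T .
\]
Part (a) of the next lemma is a form of global hypercontractivity \cite{KLLM}; we include a short proof.

\begin{lemma}\label{lem:poly}
Let $P$ have degree at most $q$.

(a) If $v^{-1/2}\le K$ and $p\ge2$, then $\E|P|^p\le2^q(2p)^{qp}\|P\|^2[P]_K^{p-2}$.

(b) If $\Delta$ is an interval of length at most one, then $\E\sup_\Delta P^2\le C_q\|P\|^2$. If also $v^{-1/2}\le K$ on $\Delta$, and $Y$ has degree at most two with $[Y]_K\le1$, then $\E\sup_\Delta(PY^4)^2\le C_q\|P\|^2$.
\end{lemma}

\begin{IEEEproof}
(a) Let $f,g$ be Euclidean vectors. Use Taylor's formula, the inequality $(x+y)^{p-2}\le ex^{p-2}+(2py)^{p-2}$ for $x,y\ge0$, and $\E|\eta_i|^p\le K^{p-2}$. They give
\[
\E\Big|f+\frac{\eta_i}{2p}g\Big|^p\le|f|^p+\frac e8|f|^{p-2}|g|^2+\frac18K^{p-2}|g|^p\le|(f,g)|^p+K^{p-2}|g|^p .
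\]
Induction on the number of variables, for vector-valued polynomials, now gives $\E|P(\eta/(2p))|^p\le\sum_TK^{(p-2)|T|}\|P\|_T^p$. Apply this to the coefficients $(2p)^{|S|}P_S$ and use $\sum_T\|P\|_T^2\le2^q\|P\|^2$.

(b) The homogeneous part of degree $r$, multiplied by $e^{rs/2}$, is a martingale. Doob's inequality gives the first claim.

Since $\eta_i^2=1+\chi\eta_i$, we can write $PY=\sum_{r=0}^2(\chi/K)^rP^{(r)}$ with
\[
P^{(r)}_S=K^r\sum_{S=S_1\sqcup S_2\sqcup T,\ |T|=r}\ \sum_{E\cap S=\emptyset}P_{S_1\cup T\cup E}\,Y_{S_2\cup T\cup E}.
\]
Here $|S|\le q+2$, so the outer sum has at most $3^{q+2}$ terms. By Cauchy--Schwarz,
\[
\|P^{(r)}\|^2\le C_q\sum_{|T|=r}\|P\|_T^2K^{2r}\|Y\|_T^2\le C_q\|P\|^2 .
\]
As $|\chi|\le K$, four applications of this step and the first claim finish the proof.
\end{IEEEproof}

Let $B$ be symmetric with zero diagonal, and let $c\in\mathbb R^n$. Put $Y_w=\frac12\eta^TB\eta$ and $Y_\df=c^T\eta$, with variances $\rho_w^2=\|B\|_F^2/2$ and $\rho_\df^2=|c|^2$. By (\ref{eq:sde}),
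\begin{equation}\label{eq:Y}
dY_\nu=-\kappa_\nu Y_\nu\,ds+\sum_ig_{\nu i}\,d\xi_i,\qquad g_w=B\eta,\quad g_\df=c,
\end{equation}
where integrands are evaluated at $s-$. The martingale parts have predictable covariation density $V_{\nu\nu'}=\sum_i\omega_ig_{\nu i}g_{\nu'i}$. Since $g_{\nu i}$ does not involve $\eta_i$, we have $\E V=\mathrm{diag}(2\rho_w^2,\rho_\df^2)$.

\begin{lemma}\label{lem:V}
Let $K=v^{-1/2}$ and $\rho_w,\rho_\df\le1$. Suppose that $K|B_i|$, $K^2|B_{ij}|$ and $K|c_i|$ are all at most $\epsilon\le1$. Then, for $p\ge2$,
\begin{align}
\sum_i\E\,\omega_i|g_{\nu i}|^p&\le4(2p)^p(\epsilon/K)^{p-2},\label{eq:jump}\\
\|V_{\nu\nu'}-\E V_{\nu\nu'}\|_{L^p}&\le C\big(\sqrt p\,\|B\|+p\|B\|^2+p^3\epsilon\big).\label{eq:V}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $[g_{\nu i}]_K\le\epsilon/K$ and $\sum_i\|g_{\nu i}\|^2\le2$, so Lemma~\ref{lem:poly}(a) gives (\ref{eq:jump}).

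Let $\Gamma$ be $B^2$ with its diagonal set to zero. Expand $V-\E V$ in multilinear form, and set aside the term $\eta^T\Gamma\eta$ of $V_{ww}$ and the term $c^TB\eta$ of $V_{w,\df}$. Up to absolute factors and permutations of indices, the coefficients of the other terms are bounded by
\[
Kc_i^2,\qquad K|B_i|^2,\qquad K^2B_{ij}^2+K|c_iB_{ij}|\le2\epsilon|B_{ij}|,\qquad K|B_{ij}B_{il}| .
\]
Each array has $[\,\cdot\,]_K\le C\epsilon$. This is immediate for the first three. For the last, fixing no index gives $K(\sum_i|B_i|^4)^{1/2}\le\sqrt2\epsilon$. Fixing one, two or three indices gives at most $K^2\max|B_i|^2$, $K^3\max|B_i|\max|B_{ij}|$ or $K^4\max B_{ij}^2$, each at most $\epsilon^2$. By Lemma~\ref{lem:poly}(a), these terms contribute $O(p^3\epsilon)$.

Since $|Bc|\le\|B\|$ and $K|(Bc)_i|\le\epsilon$, Bernstein's inequality gives $\|c^TB\eta\|_{L^p}\le C(\sqrt p\|B\|+p\epsilon)$.

Finally, we use the inequality of Gin\'e, Lata{\l}a and Zinn \cite[Theorem 3.3]{GLZ}, combined with decoupling \cite[Theorem 3.1.1]{PG}. For independent standardized variables bounded by $K$ and symmetric $\Gamma$ with zero diagonal, it states that
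\[
\|\eta^T\Gamma\eta\|_{L^p}\le C\big(\sqrt p\|\Gamma\|_F+p\|\Gamma\|+p^{3/2}K\max_i|\Gamma_i|+p^2K^2\max_{i,j}|\Gamma_{ij}|\big).
\]
Here $\|\Gamma\|_F\le\sqrt2\|B\|$, $\|\Gamma\|\le\|B\|^2$, $K|\Gamma_i|\le\sqrt2\epsilon$ and $K^2|\Gamma_{ij}|\le\epsilon^2$. This proves (\ref{eq:V}).
\end{IEEEproof}

\subsection*{A.3 A crossing lemma}

Let $1/b\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Consider finitely many compact intervals $J$ with disjoint interiors. Each $J$ carries numbers $\beta\ge\max(b,|J|)$, $\beta'\in[\beta-\beta^{-2},\beta+\beta^{-2}]$ and $\rho_w,\rho_\df\in[0,1]$, and processes
\[
\hat Y_\nu(s)=\int_{s_*}^se^{-\kappa_\nu(s-r)}\,d\cM_\nu(r),\qquad -\infty\le s_*\le\min J .
\]
We make three assumptions.
\begin{itemize}
\item All the $\cM_\nu$ have martingale increments in one common filtration, with jumps at most $\beta^{-4}$ in size.
\item The predictable covariation of $(\cM_w,\cM_\df)$ has density $\one_{\cG(s)}\hat V(s)$, where $\pr(\cG(s)^c)\le e^{-\beta^2}$ and $\hat V(s)=\mathrm{diag}(2\rho_w^2,\rho_\df^2)+O(\delta\beta^{-2})$ on $\cG(s)$.
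\item $\sum_J\beta h(\beta)\le2\log b$.
\end{itemize}
Call the pair $(J,\nu)$ \emph{strong} if $\rho_\nu>1/8$, and \emph{weak} otherwise. The \emph{monitored} processes on $J$ are those among $\hat Y_w,\hat Y_\df,-\hat Y_\df$ that belong to strong pairs.

\begin{lemma}\label{lem:cross}
With probability $1-O(1/b)$, $\sup_J|\hat Y_\nu|\le\beta/4$ for all weak pairs. The probability that no monitored process exceeds $\beta'$ on its interval is
\[
\exp\Big\{-\sum_J|J|\sum_\nu h(\beta/\rho_\nu)\Big\}+O(\delta\log^2b).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Exponential bounds.} Let $|\theta_\nu|\le201\beta$ and $\psi(\theta)=\frac12\sum_\nu\theta_\nu^2\rho_\nu^2$. A martingale $\cM$ started at zero, with jumps at most $y$ and $\langle\cM\rangle\le z$, satisfies $\E e^{\cM}\le\exp(e^yz/2)$. Hence
\begin{equation}\label{eq:mgf}
\E e^{\theta^T\hat Y(s)}\le Ce^{\psi(\theta)} .
\end{equation}
By It\^o's formula and the bound on the jumps, the drift of $e^{\theta^T\hat Y}$ is
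\begin{equation}\label{eq:drift}
e^{\theta^T\hat Y}\Big\{\sum_\nu\kappa_\nu\theta_\nu\big(\theta_\nu\rho_\nu^2\one_{\cG(s)}-\hat Y_\nu\big)+O(\delta|\theta|^2\beta^{-2})\Big\}.
\end{equation}
Let $|\theta_\nu|\le200\beta$. Using $|y|\le e^y+e^{-y}$ and (\ref{eq:mgf}), the expected absolute drift is at most $e^{\psi(\theta)+C\beta}$. Optional stopping gives
\[
\pr\big(\sup\nolimits_J\theta^T\hat Y>y\big)\le\exp\{-y+\psi(\theta)+C\beta\}.
\]
For a weak pair, take $\theta_\nu=\pm16\beta$, the other coordinate zero, and $y=4\beta^2$. The bound is $e^{-2\beta^2+C\beta}$, and summing over $J$ proves the first claim. Next take $\theta=(\beta,\pm\beta)$ and $y=2\beta(\beta-1)$. The bound is at most $e^{-\beta^2+C\beta}$, so
\begin{equation}\label{eq:joint}
\pr(\text{on some $J$, two monitored processes exceed $\beta-1$ at the same time})=O(1/b).
\end{equation}

\emph{A test function.} Fix a monitored process on $J=[j_0,j_1]$. Let $z(s)$ be this process divided by $\rho_\nu$, and put $\alpha=\beta'/\rho_\nu\le9\beta$. We use a mixture of exponentials of the type employed by Novikov \cite{Nov}:
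\[
H(z)=h(\alpha)\int_{1/\alpha}^{2\alpha}e^{\theta z-\theta^2/2}\,\frac{d\theta}\theta .
\]
This function is increasing. Completing the square shows that
\begin{equation}\label{eq:H}
H=1+O(1/b)\ \text{ on }[\alpha,\alpha+8\beta^{-4}],\qquad H(\alpha-1/2)=O(1/b).
\end{equation}
By (\ref{eq:mgf}), $\E H(z(s))\le Ch(\beta)\log\beta$. For $z\le\alpha$, direct integration gives
\[
H''(z)-zH'(z)=h(\alpha)\big\{e^{z/\alpha-1/(2\alpha^2)}-e^{2\alpha(z-\alpha)}\big\}
=h(\alpha)\{1+O((1+|z|)/\alpha)\},
\]
and $0\le H''(z)\le C\beta^2$.

Let $\zeta$ be the infimum of the times at which a monitored process exceeds its level, with $\inf\emptyset=\infty$. Integrate (\ref{eq:drift}) over the mixture defining $H$. By (\ref{eq:mgf}), the error term in (\ref{eq:drift}) contributes at most $C\delta h(\alpha)\beta^{-2}\int_0^{2\alpha}\theta\,d\theta=O(\delta h(\beta))$ in expectation. On $\{\zeta>s\}$, replacing $\one_{\cG(s)}$ by one costs $O(\beta^2e^{-\beta^2})$. Also, $\E|z(s)|\le C$. So the expected drift of $H(z(s))$ on $\{\zeta>s\}$ is
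\[
\kappa_\nu h(\alpha)\pr(\zeta>s)+O(\delta h(\beta)).
\]
For $t\in J$, apply optional stopping between $j_0$ and $\zeta\wedge t$ on $\{\zeta>j_0\}$. Bounding the terms at the fixed times $j_0$ and $t$ by $\E H(z(\cdot))$, we obtain
\begin{equation}\label{eq:stop}
\E[H(z(\zeta));\,j_0<\zeta<t]=\kappa_\nu h(\alpha)\int_{j_0}^t\pr(\zeta>s)\,ds+O\big(h(\beta)(\log\beta+\delta\beta)\big).
\end{equation}

\emph{Summation.} The errors in (\ref{eq:stop}) add up to $O(\delta\log^2b)$, because $\log\beta/\beta\le\log b/b$. At time $\zeta$, some monitored process has $z\ge\alpha$. By Markov's inequality applied to $H$, $\zeta$ is an endpoint of some $J$ with probability $O(\delta\log^2b)$.

If $\zeta$ is interior to $J$, each monitored process on $J$ has $z(\zeta)\le\alpha+8\beta^{-4}$. By (\ref{eq:H}), the sum of their values $H(z(\zeta))$ is bounded, and it equals $1+O(1/b)$ outside the event in (\ref{eq:joint}).

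Let $\mu(s)$ be the sum of $\kappa_\nu h(\alpha)$ over the processes monitored at time $s$. Summing (\ref{eq:stop}) shows that $F(t)=\pr(\zeta\le t)$ satisfies
\[
F(t)=\int_{-\infty}^t\mu(s)(1-F(s))\,ds+\epsilon(t),\qquad \sup_t|\epsilon(t)|\le C\delta\log^2b .
\]
Solving this linear equation gives $|1-F(t)-\exp(-\int_{-\infty}^t\mu)|\le2\sup|\epsilon|$. Finally, $h(\alpha)=h(\beta/\rho_\nu)(1+O(1/b))$, and the two signs of $\hat Y_\df$ each carry the factor $1/2$. Including the weak pairs changes the exponent by at most $2\sum_J\beta h(8\beta)=O(1/b)$.
\end{IEEEproof}

\subsection*{A.4 Proof of Theorem \ref{thm:formula}}

Put $\delta=(1+\lambda L^4)/b$ for $T_n$, and $\delta=1/b$ for $T_n^*$. We may assume $\delta\le\delta_0$, since the claim is otherwise trivial. In particular, $b$ is large.

We may also assume $\Lambda(b)\le\log b$. If not, shorten the scan range until $\log b-1\le\Lambda(b)\le\log b$. The result for the shorter range then shows that both quantities compared in (\ref{eq:bound}) are $O(\delta\log^2b)$.

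\emph{Step 1: blocks.} Define
\[
s_0=0,\qquad \beta_m=\min\{L,\ b/\sigma_w(s_m),\ b/\sigma_\df(s_m)\},\qquad s_{m+1}=s_m+\beta_m .
\]
The $\beta_m$ are nondecreasing and lie in $[b,L]$. The blocks are $J=\pm[s_m,s_{m+1}]$, with parameter $\beta=\beta_m$. Fix $\nu$ and put $y_m=b/\sigma_\nu(s_m)\ge\beta_m$. Then
\begin{equation}\label{eq:tel}
\sum_m\beta_m\{h(y_m)-h(y_{m+6})\}\le6\int_b^\infty y|h'(y)|\,dy=O(1/b).
\end{equation}
Hence $\Lambda(b)$ changes by $O(1/b)$ if, on each block, $\sigma_\nu$ is replaced by any constant in $[\sigma_\nu(s_{m+6}),\sigma_\nu(s_m)]$. At most two blocks meet $\cI$ without being contained in it, and $\ell h(L)=O(1/b)$. Therefore
\begin{equation}\label{eq:sum}
\sum_{J\cap\cI\ne\emptyset}\beta h(\beta)\le\Lambda(b)+O(1/b)\le2\log b .
\end{equation}

Apply Lemma~\ref{lem:cross} on the intervals $J\cap\cI$ with $\hat Y_\nu=\rho_\nu Z_\nu^*$ and $\beta'=\beta$. Take first $\rho_\nu=(\beta/b)\sigma_\nu(s_m)$, and then $\rho_\nu=(\beta/b)\sigma_\nu(s_{m+1})$. The two choices bound $\pr(T_n^*\le b)$ from both sides, which proves the claim for $T_n^*$. This argument also applies to $T_n^0$. We now turn to $T_n$.

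\emph{Step 2: the light part.} On a block with index $m$, call $a_i$ \emph{light} if $a_i^2\le e^{-s_m-6\beta}$. Call $A_{ij}$ light if
\[
r_i,r_j\le e^{-s_m-6\beta}\quad\text{and}\quad|A_{ij}|\le e^{-s_m-4\beta}.
\]
Let $a^{(m)}$ and $A^{(m)}$ keep only the light entries. The matrix $A^{(m)}$ arises from a principal submatrix of $A$ by deleting entries. In each row, the deleted entries have absolute sum at most $r_ie^{s_m+4\beta}\le e^{-2\beta}$. Thus $\|A^{(m)}\|\le\lambda+e^{-2\beta}$.

Define $Y_\nu$ as in (\ref{eq:Y}), with $B=\sqrt2(\beta/b)A^{(m)}$ and $c=(\beta/b)a^{(m)}$. Since $s_m+6\beta\le s_{m+6}$,
\begin{equation}\label{eq:rho}
\sigma_\nu(s_{m+6})\le b\rho_\nu/\beta\le\sigma_\nu(s_m),\qquad \rho_\nu\le1,\qquad \beta^3\|B\|\le C\delta .
\end{equation}
Let $J^+$ be $J$ extended to the left by $\beta$, and let $s_*=\min J^+$. On $J^+$, we have $1/v\le4e^{s_m+2\beta}$. So Lemma~\ref{lem:V} applies there with $\epsilon=e^{-\beta}$, and $[Y_\nu]_K\le1$ for $K=\max_{J^+}v^{-1/2}$.

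\emph{Step 3: regularizing the light part.} Let $\hat g_{\nu i}=g_{\nu i}\one\{|g_{\nu i}|\le\sqrt v\,\beta^{-4}\}$, and form $\hat V$ from $\hat g$ as $V$ was formed from $g$. Note that $\hat g_\df=g_\df$. Put $Q=V_{ww}-\hat V_{ww}\ge0$ and $p=4\beta^2$. By (\ref{eq:jump}),
\[
\E Q\le4(2p)^p(\beta^4e^{-\beta})^{p-2}\le e^{-5\beta^2}.
\]
Also, $|V_{w,\df}-\hat V_{w,\df}|\le(QV_{\df,\df})^{1/2}$.

Let $\cG(s)$ be the event that all entries of $\hat V(s-)-\E V$ are at most $C_1\delta\beta^{-2}$ in absolute value. For a large absolute constant $C_1$, (\ref{eq:V}), (\ref{eq:rho}) and Markov's inequality give $\pr(\cG(s)^c)\le4e^{-4\beta^2}$. Define $\hat Y_\nu$ on $J^+$ as in A.3, with
\[
d\cM_\nu=\one_{\cG(s)}\sum_i\hat g_{\nu i}\,d\xi_i .
\]
Together with (\ref{eq:sum}), this verifies the assumptions of Lemma~\ref{lem:cross}.

Let $\cM'_\nu$ be the martingale part of $Y_\nu$ minus $\cM_\nu$, started at $s_*$. Its expected quadratic variation is at most
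\[
\int_{J^+}\big\{\E Q+\E(V_{\nu\nu};\cG(s)^c)\big\}\,ds\le C\beta e^{-2\beta^2}.
\]
Integration by parts gives $\sup_J|Y_\nu-\hat Y_\nu|\le e^{-\beta/2}|Y_\nu(s_*)|+2\sup_{J^+}|\cM'_\nu|$. By Lemma~\ref{lem:poly}(a), $\pr(|Y_\nu(s_*)|>C\beta^4)\le e^{-4\beta^2}$. Doob's inequality and (\ref{eq:sum}) now show that, with probability $1-O(1/b)$,
\begin{equation}\label{eq:reg}
\sup\nolimits_J|Y_\nu-\hat Y_\nu|\le\beta^{-3}\quad\text{for both $\nu$ and all blocks meeting }\cI .
\end{equation}

\emph{Step 4: the remainder.} On each block, put $\mathcal R_\nu=X_\nu-(b/\beta)Y_\nu$. We claim that, with probability $1-O(1/b)$,
\begin{equation}\label{eq:rem}
|\mathcal R_\nu(s)|\,(1+Y_\nu(s)^4)\le b/8\quad\text{for both $\nu$ and all $s$.}
\end{equation}
Let $U_i'=\min(U_i,1-U_i)$, and let $\Omega$ be the event that
\[
U_i'>(a_i^2+r_i)/b\ \text{ for all }i,\qquad \max(U_i',U_j')>|A_{ij}|/b\ \text{ for all }i\ne j .
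\]
A union bound gives $\pr(\Omega^c)\le4/b+4/b^2$.

Cut each block into cells of length between $1/2$ and $1$. For a cell $\Delta$ in a block with index $m$, put $z=\min_\Delta|s|$ and $y=e^{-z}$. We treat cells in $s\le0$, on which $u\le e^s\le y$. The other cells follow by replacing $(s,U_i,\eta_i)$ with $(-s,1-U_i,-\eta_i)$. Divide the non-light entries of $A$ into three classes.

(i) \emph{Entries with an index in $S=\{i:r_i\ge by\}$.} On $\Omega$, $\eta_i=-e^{s/2}$ throughout $\Delta$ for $i\in S$. These entries therefore contribute
\[
e^s\,\one_S^TA\one_S-2e^{s/2}\sum_{j\notin S}(A\one_S)_j\eta_j
\]
to $\eta^TA\eta$. Replacing $e^s$ by $y$ only increases the absolute value of each of the two terms. As $y|S|\le1/b$, the two resulting polynomials have total squared norm at most $5y|S|$. The sum of $y|S|$ over all cells is at most $C\sum_ir_i/b=C/b$.

(ii) \emph{Entries in $E=\{(i,j):i,j\notin S,\ |A_{ij}|\ge by\}$.} On $\Omega$, $(\eta_i+e^{s/2})(\eta_j+e^{s/2})=0$ for $(i,j)\in E$. With $f_i=\sum_{j:(i,j)\in E}A_{ij}$, the contribution is
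\[
-2e^{s/2}\sum_if_i\eta_i-e^s\sum_if_i .
\]
Here $|f_i|\le r_i/(by)\le1$ and $y\sum_i|f_i|\le y\sum_E|A_{ij}|\le1/b$. After replacing $e^s$ by $y$, the total squared norm is at most $5y\sum_E|A_{ij}|$. Its sum over all cells is at most $C\sum_{i,j}A_{ij}^2/b=C/b$.

(iii) \emph{The other nonzero entries.} With $z_{ij}=\log(1/\pi_{ij})$, they satisfy
\[
z-\log b<z_{ij}<s_m+6\beta_m .
\]
Fix such an entry. At most $C\log b$ cells with $z\ge z_{ij}$ qualify. If a qualifying cell has $z<z_{ij}$, then $\beta_m\le b/\sigma_w(z_{ij})$ by monotonicity, so $z\ge s_m>z_{ij}-6b/\sigma_w(z_{ij})$. The entry is thus in this class for at most $Cb/\sigma_w(z_{ij})$ cells. Ordering the entries by increasing $\pi_{ij}$ shows that
\[
\sum_{A_{ij}\neq0}\frac{A_{ij}^2}{\sigma_w(z_{ij})}\le\int_0^1\frac{dx}{\sqrt x}=2 .
\]
So the squared norms of this class sum to $O(b)$ over all cells.

For $\mathcal R_\df$, the indices in $S'=\{i:a_i^2\ge by\}$ contribute $-e^{s/2}\sum_{S'}a_i$ on $\Omega$. Its square is at most $y|S'|$, which is summed as in (i). The other non-light indices are counted as in (iii), with $a_i^2$ and $\sigma_\df$ in place of $\pi_{ij}$ and $\sigma_w$.

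Thus, on $\Omega$ and on each cell, $|\mathcal R_\nu|\le\sum_P|P|$ for at most five nonrandom polynomials $P$ of degree at most two. Their squared norms sum to $O(b)$ over all cells. By Lemma~\ref{lem:poly}(b) and Chebyshev's inequality, (\ref{eq:rem}) fails with probability at most $\pr(\Omega^c)+Cb/b^2=O(1/b)$.

\emph{Step 5: return to the permutation.} Let $\cI'=\{s\in\cI:nv\ge b^6\}$. Apply Lemma~\ref{lem:poly}(b) to $n^{-1/2}\sum_i\eta_i$ on unit intervals and sum a geometric series. With probability $1-O(b^{-2})$, we get $|N(s)-nu|\le(nv)^{2/3}$ on $\cI'$. By (\ref{eq:forms}) and (\ref{eq:change}), on this event,
\begin{equation}\label{eq:ZX}
Z_\nu(N(s))=X_\nu(s)\{1+O((nv)^{-1/3})\},\qquad s\in\cI' .
\end{equation}
On the same event, $N(\cI')$ and $\{n_0,\ldots,n_1\}$ differ only at indices $t\in[2,n-2]$ with $\min(t,n-t)\le Cb^6$ or with $s(t)$ within distance one of an endpoint of $\cI$. These indices are covered by $O(\log b)$ nonrandom unit intervals on the scale $s$. By (\ref{eq:kolm}), they affect the crossing probability by $O(b^{-2}\log b)$. Replacing $\cI$ by $\cI'$ changes $\Lambda(b)$ by $O(h(b)\log b)$.

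Apply Lemma~\ref{lem:cross} on the intervals $J\cap\cI'$. Work on the event where its first claim, (\ref{eq:reg}), (\ref{eq:rem}) and (\ref{eq:ZX}) all hold. If $|Y_\nu(s)|\le\beta/3$, then $|X_\nu(s)|\le b/2$ and $|Z_\nu(N(s))|<b$. This covers all weak pairs.

For a strong pair, $1/64<\rho_\nu^2\le(\beta/b)^2ne^{-s_m-6\beta}$. Hence $nv\ge e^{3\beta}$ on $J$, and the relative error in (\ref{eq:ZX}) is $O(e^{-\beta})$. If $|Y_\nu|>\beta/3$, then (\ref{eq:reg}) and (\ref{eq:rem}) give $|(\beta/b)X_\nu-\hat Y_\nu|\le C\beta^{-3}$. Consequently, for either sign,
\[
\pm\hat Y_\nu(s)>\beta+\beta^{-2}\ \Longrightarrow\ \pm Z_\nu(N(s))>b\ \Longrightarrow\ \pm\hat Y_\nu(s)>\beta-\beta^{-2}.
\]
Lemma~\ref{lem:cross} with $\beta'=\beta\pm\beta^{-2}$ now bounds $\pr(T_n\le b)$ from both sides. By (\ref{eq:tel}) and (\ref{eq:rho}), the sum in its exponent is $\Lambda(b)+O(1/b)$. This proves (\ref{eq:bound}).\hfill$\blacksquare$

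\subsection*{A.5 Proof of Theorem \ref{thm:gauss}}

By passing to subsequences, we may assume that $\ell\to\infty$ or that the endpoints of $\cI$ have finite limits.

Let $\ell\to\infty$ and $b_+=2\sqrt{\log(1+\ell)}$. Then $\Lambda(b_+)\le2\ell h(b_+)\to0$. Since $0\in\cI$, we have $\Lambda(b)\ge h(b)\min\{\ell,\log(1/\lambda)\}$. So there is $b_-\to\infty$ with $\Lambda(b_-)\to\infty$. On $[b_-,b_+]$, we have $\lambda L^4=O(1)$, and the bounds in Theorem~\ref{thm:formula} tend to zero uniformly. The other values of $b$ follow by monotonicity.

The second case is that of \cite{Wu}; we derive it from Lemma~\ref{lem:V} for completeness. Now $\lambda$ and $\max_i|a_i|$ tend to zero, so eventually both profiles equal one on $\cI$. On any fixed interval $[-R,R]$, Lemma~\ref{lem:V} applies to $B=\sqrt2A$ and $c=a$ with $\epsilon\to0$. By (\ref{eq:V}), $V\to\mathrm{diag}(2,1)$ in $L^2$, uniformly in $s$. By (\ref{eq:jump}) with $p=4$, the expected sum of the fourth powers of the jumps tends to zero.

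The martingale central limit theorem \cite[Theorem 7.1.4]{EK} shows that the martingale parts in (\ref{eq:Y}) converge to independent Brownian motions with variance rates $2$ and $1$. The initial value $X_\nu(-R)$ has variance one and enters $X_\nu(s)$ with the factor $e^{-\kappa_\nu(s+R)}$. Letting $R\to\infty$ gives weak convergence of $(X_w,X_\df)$ to $(Z_w^*,Z_\df^*)$ on compact sets.

Since $N(s)/n\to u$ uniformly in probability, (\ref{eq:change}) transfers this convergence to $(Z_w([nu]),Z_\df([nu]))$ on compact subsets of $(0,1)$. The supremum of a continuous Gaussian process with positive variance on a compact set has no atoms \cite{Ylv}. Hence the distribution functions of the maxima converge uniformly.\hfill$\blacksquare$

\subsection*{A.6 Proof of Theorem \ref{thm:free}}

The argument in A.5 also gives $\pr(T_n^0\le b)=e^{-2\ell h(b)}+o(1)$, uniformly in $b\ge1$. By monotonicity, the two laws merge if and only if $\Lambda(b)/(2\ell h(b))\to1$ for every sequence $b\ge1$ with $\ell h(b)\asymp1$. Such sequences satisfy $b^2\sim2\log\ell$, and
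\[
\frac{\Lambda(b)}{2\ell h(b)}=\frac12\sum_\nu\int_0^1\frac{h(b/\sigma_\nu(y\ell/2))}{h(b)}\,dy .
\]
Each integrand lies in $[0,1]$ and is nonincreasing in $y$. So its integral tends to one exactly when the integrand tends to one for every $y<1$. Finally,
\[
h(b/\sigma)/h(b)=\sigma^{-1}\exp\{-b^2(\sigma^{-2}-1)/2\}
\]
tends to one if and only if $b^2(1-\sigma^2)\to0$.\hfill$\blacksquare$

\subsection*{A.7 Proof of Theorem \ref{thm:knn}}

(a) The adjacency matrix has row sums $k$ and column sums at most $D$, so $\|W\|\le2\sqrt{kD}$. Here $e_i=|D_i|-k$ and $|e|^2\le nk(D-k)$. Thus
\[
\|W-\widetilde W\|_F^2=\frac{2|e|^2}{n-2}+\frac{4nk^2}{n-1}\le5kD .
\]
The matrices $\widetilde W$ and $W-\widetilde W$ are orthogonal, and $2nk\le\|W\|_F^2\le4nk$. If $D\le n/5$, then $\|\widetilde W\|_F^2\ge nk$ and $\lambda\le(2+\sqrt5)\sqrt{D/n}$. Otherwise, the bound follows from $\lambda\le1$. The second assertion uses $\ell\le2\log n$.

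(b) Each edge into a node of in-degree $D$ has $|\mathcal A_e|\ge D$. So $D^3=o(kn^{3/2})$, that is, $D=o(k^{1/3}\sqrt n)$. By (a), $\lambda=O(n^{-1/5})$. The last condition in (\ref{eq:old}) gives $nk^2=O(|e|^2)$, so $\max_i|a_i|=O(D/(k\sqrt n))\to0$.

(c) Now $D/n=O(n^{-\varepsilon/2})$, so (\ref{eq:new}) holds by (a). Moreover, $\|\widetilde W\|_F^2\asymp nk$ and $\max_{i,j}|\widetilde W_{ij}-W_{ij}|=O(D/n)$. It follows that $r_i=O(D/(nk))$ and $\max_{i,j}\pi_{ij}=O((nk)^{-1/2})$. Pairs joined by an edge have $|A_{ij}|\asymp(nk)^{-1/2}$, and the other pairs have total squared mass $O(D/n)$. So, for some constant $C'$,
\begin{equation}\label{eq:step}
\sigma_w(s)=1\ \text{ if }|s|\le\tfrac12\log(nk)-C',\qquad
\sigma_w^2(s)=O(D/n)\ \text{ if }|s|\ge\tfrac12\log(nk)+C' .
\end{equation}
Hence (\ref{eq:crit}) holds for $\nu=w$ exactly when $\limsup\ell/\log(nk)\le1$. As $\ell=2\log(n/n_0)+o(1)$, this is the stated condition on $n_0$.

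(d) For $y<1$,
\[
1-\sigma_\df^2(y\ell/2)\le e^{y\ell/4}\sum_i|a_i|^3\le n^{-(1-y)/2+o(1)},
\]
which gives (\ref{eq:crit}) for $\nu=\df$. Let $b\ge1$ satisfy $\ell h(b)\asymp1$. By A.6, the second term of (\ref{eq:Lambda}) integrates to $\ell h(b)+o(1)$. By (\ref{eq:step}), the first integrates to $\min\{\ell,\log(nk)\}h(b)+o(1)$. So $\Lambda(b)=\ell_*h(b)+o(1)$. The threshold for $T_n$ in (d) satisfies $\ell_*h(b)\to e^{-x}$, and Theorem~\ref{thm:gauss} completes the proof.\hfill$\blacksquare$

\end{document}
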